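# SHARP WORST-CASE RATES OF BLOCK ACCELERATED CYCLIC SUBGRADIENT METHODS UNDER A LINEAR ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by dividing the accelerated cyclic subgradient projections method into blocks. Suppose that a consistent system of $m\ge75$ convex equations satisfies a linear error bound with constant $\kappa\ge20$. Split it into $p\ge2$ disjoint blocks, the largest of size $\ell$, and let $\lambda\in(0,1)$ be the relaxation parameter. We prove that the worst-case number of sweeps per digit of accuracy is $\kappa^2(\lambda^2p+\ell)/(\lambda(1-\lambda))$, up to absolute constants. For fixed $\lambda$, balanced blocks reduce the worst case from order $m\kappa^2$, its value for one block, to order $\sqrt m\,\kappa^2$. No partition and no value of $\lambda$ gives a better order. The lower bounds come from linear systems in two unknowns. For $p\ge2$ equal blocks we also find the asymptotically exact constant.

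**Keywords.** Block iterative methods; Convex feasibility problem; Cyclic subgradient projections method; Lower bounds; Superiorization.

## 1. INTRODUCTION

Let $g_1,\dots,g_m:\mathbb R^n\to[0,\infty)$, $m\ge2$, be convex functions and let $Q\subseteq\mathbb R^n$ be closed and convex. We consider the convex feasibility problem of finding a point in
$$S=\{x\in Q\mid g_1(x)=\dots=g_m(x)=0\},\tag{1.1}$$
where $S\ne\emptyset$. Linear systems with box constraints, as used in tomography, have this form. See [3] for a survey.

The cyclic subgradient projections (CSP) method [6] treats the equations one after another. Its accelerated version (ACSP) [13] adds a line search at the end of each sweep. Such line searches go back to [7, 8, 9]; see [5] for general cutters and [15] for Kaczmarz's method. Abbasi and Nikazad [1] divide the equations into $p$ blocks and perform the line search after every block. With $T_j$ denoting the accelerated operator of block $j$, their iteration is
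$$x^{k+1}=U(x^k+\bar\beta_k\bar v_k),\qquad U=(P_QT_p)\cdots(P_QT_1),\tag{1.2}$$
where $P_Q$ is the metric projection and the terms $\bar\beta_k\bar v_k$ are the perturbations used for superiorization. They prove convergence for summable perturbations, and in several of their experiments the block version outperforms ACSP. They give no rate. This leaves open whether blocking has a provable advantage, how large it can be, and how the blocks should be chosen.

Under a linear error bound with constant $\kappa$, a sweep of cyclic projections multiplies the squared distance to $S$ by at most $1-1/(m\kappa^2)$ [11, Corollary 23]. This is the best of the estimates compared in [2, Table 1]. Sun and Ye [17] showed that Kaczmarz's method can be slower than its randomized version [16] by a factor of order $m^2$. A line search after the whole sweep need not make cyclic projections faster [4]. Block sizes have been studied for randomized methods that average the projections within a block [12], but those methods differ from (1.2). We know of no earlier estimate in which (1.2) has a better dependence on $m$ than ACSP, and of no lower bound in terms of its partition.

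In this paper, we give both. Let $\tau$ be the worst-case asymptotic number of unperturbed sweeps needed to divide the error by $e$. For $m\ge75$, $\kappa\ge20$ and $p\ge2$ disjoint blocks of largest size $\ell$, we prove that
$$\tau\asymp\frac{\lambda^2p+\ell}{\lambda(1-\lambda)}\,\kappa^2,$$
where $\asymp$ means equality up to absolute constant factors. Thus the number of blocks and their size enter through their sum, although $m$ can be as large as their product. For $p\ge2$ equal blocks,
$$\tau=(1+o(1))\,\frac{2\lambda^2p+\ell}{16\lambda(1-\lambda)}\,\kappa^2$$
as $\kappa$ and $2\lambda^2p+\ell$ tend to infinity.

Fans of lines in the plane are traditional slow examples for Kaczmarz's method; see, e.g., [17]. Our examples use fans that go out and return in such a way that every line search selects the point already reached. For $p\ge2$ the slow direction is attracting, so it persists under sufficiently fast decaying superiorization steps. As usual in worst-case analysis, the example depends on the partition and on $\lambda$.

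### 1.1. Organization.

Subsection 1.2 recalls the acceleration step and states the error bound. In Section 2, we prove the upper bound, the matching lower bound and the exact constant. We then treat a mean-square error bound and nested blocks. Section 3 illustrates the formulas.

### 1.2. Preliminaries.

We write $d(x,C)$ for the Euclidean distance from $x$ to $C$, and put $\mu=4\lambda(1-\lambda)\in(0,1]$. Given a selection $t_i(x)\in\partial g_i(x)$, the subgradient projection is
$$P_i(x)=x-g_i(x)\,t_i(x)/\|t_i(x)\|^2,$$
with $P_i(x)=x$ when $g_i(x)=0$.

**Definition 1.1.** An operator $R$ is a *cutter for $S$* if
$$\|R(x)-z\|^2\le\|x-z\|^2-\|R(x)-x\|^2\qquad(x\in\mathbb R^n,\ z\in S).$$

The operators $P_i$ and $P_Q$ are cutters for $S$. Given cutters $R_1,\dots,R_l$ and a point $x$, put $y_0=x$, $y_r=R_r(y_{r-1})$ and
$$v=x-y_l,\quad\beta=\sum_{r=1}^l\|y_r-y_{r-1}\|^2,\quad s=\frac{\|v\|^2+\beta}{2\|v\|},\quad T(x)=x-2\lambda s\frac v{\|v\|}.\tag{1.3}$$
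If $v=0$, we set $s=0$ and $T(x)=x$. We call $T$ the *acceleration* of $R_1,\dots,R_l$. The next proposition is known, see [5, 13]; we include its short proof.

**Proposition 1.1.** *In (1.3), the following hold.*

(1) *$\beta\le s^2$ and $\|v\|\le2s$. In particular, $\sum_r\|y_r-y_{r-1}\|\le\sqrt l\,s$.*

(2) *$\|T(x)-z\|^2\le\|x-z\|^2-\mu s^2$ for all $z\in S$.*

*Proof.* Adding the cutter inequalities gives $\|x-v-z\|^2\le\|x-z\|^2-\beta$, that is,
$$2\langle v,x-z\rangle\ge\|v\|^2+\beta.\tag{1.4}$$
Hence $v=0$ implies $\beta=0$. If $v\ne0$, then $\langle v/\|v\|,x-z\rangle\ge s$, and (2) follows by expanding the square. Part (1) follows from the definition of $s$, the arithmetic-geometric mean inequality and the Cauchy–Schwarz inequality. □

**Definition 1.2.** Let $\kappa\ge1$. Problem (1.1) is *$\kappa$-regular* if there are convex $1$-Lipschitz functions $f_i$ such that, for all $x\in\mathbb R^n$,
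$$0\le f_i(x)\le\|P_i(x)-x\|,\qquad d(x,S)\le\kappa\max\Big\{d(x,Q),\ \max_if_i(x)\Big\}.\tag{1.5}$$
It is *$\kappa$-regular in mean* if this holds with $\max_if_i(x)$ replaced by $(\frac1m\sum_if_i(x)^2)^{1/2}$.

**Remark 1.1.** For $g_i=f_i=d(\cdot,C_i)$, condition (1.5) is the usual linear regularity [3]. For the functions $g_i(x)=\frac12\|A_ix-b^i\|^2$ of the tomography test in [1], take $f_i(x)=\|A_ix-b^i\|/(2\|A_i\|)$. If $Q$ is polyhedral, Hoffman's bound [10] then gives (1.5) for some $\kappa$. For Kaczmarz's method with $m$ unit rows and $Q=\mathbb R^n$, the best constant in mean is the scaled condition number $\sqrt m/\sigma_{\min}$, where $\sigma_{\min}$ is the least positive singular value.

## 2. MAIN RESULTS

Let $\{1,\dots,m\}$ be divided into $p$ disjoint blocks of consecutive indices, with sizes $\ell_1,\dots,\ell_p$, and let $\ell=\max_j\ell_j$. Let $T_j$ be the acceleration of the operators $P_i$ in block $j$. This is the operator [1, (2.1)–(2.4)]. When $Q=\mathbb R^n$, the case $p=1$ is ACSP, and the case $\ell=1$, $\lambda=1/2$ is CSP.

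For a given partition and given $\lambda$ and $\kappa$, define
$$\tau=\sup\frac1{\ln(1/\rho)},\qquad\rho=\limsup_{k\to\infty}d(U^k(x),S)^{1/k}.$$
The supremum is over all dimensions, all $\kappa$-regular problems and all starting points. We write $\bar\tau$ for the corresponding supremum over problems that are $\kappa$-regular in mean.

### 2.1. The upper bound.

The usual argument for cyclic methods [2, 11] reaches the $i$-th equation through all the preceding projections. Proposition 1.1 lets us cross each completed block in a single step.

**Theorem 2.1.** *Let the problem be $\kappa$-regular and put $W=4\lambda^2(p-1)+\ell$, or let it be $\kappa$-regular in mean and put $W=8\lambda^2p+2\ell^2/m$. In (1.2), let $\|\bar\beta_k\bar v_k\|\le\varepsilon_k$ and $D_k=d(x^k,S)$. Then, for $k\ge1$,*
$$D_{k+1}^2\le\Big(1-\frac\mu{W\kappa^2}\Big)D_k^2+4D_k\varepsilon_k+\varepsilon_k^2.\tag{2.1}$$
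*In particular, $\tau$, respectively $\bar\tau$, is at most $2W\kappa^2/\mu$.*

*Proof.* Write $x=x^k\in Q$, $u_0=x+\bar\beta_k\bar v_k$ and $u_j=P_QT_j(u_{j-1})$. Let $s_j$ be the number $s$ in the evaluation of $T_j(u_{j-1})$, and put $E=\sum_js_j^2$. Since $P_Q$ is nonexpansive and fixes $x$, we have $\|u_j-x\|\le\|u_{j-1}-x\|+2\lambda s_j$.

If $i$ is the $r$-th index of block $j$, then Proposition 1.1(1) gives
$$f_i(x)\le\|x-y_{r-1}\|+\|y_r-y_{r-1}\|\le\varepsilon_k+2\lambda\sum_{j'<j}s_{j'}+\sqrt\ell\,s_j.$$
By the Cauchy–Schwarz inequality, the maximum of these numbers is at most $\varepsilon_k+\sqrt{(4\lambda^2(p-1)+\ell)E}$. Their quadratic mean is at most $\varepsilon_k+(2\lambda\sqrt p+\ell/\sqrt m)\sqrt E$. In both cases of the theorem, $D_k/\kappa\le\varepsilon_k+\sqrt{WE}$, and hence
$$WE\ge D_k^2/\kappa^2-2D_k\varepsilon_k/\kappa.$$

Proposition 1.1(2) gives $D_{k+1}^2\le(D_k+\varepsilon_k)^2-\mu E$. Finally, $W\ge\mu$: in the first case $W\ge1$, and in the second $W\ge8\lambda\sqrt{p\ell^2/m}\ge8\lambda$. These inequalities give (2.1). □

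### 2.2. The lower bound.

We identify $\mathbb R^2$ with $\mathbb C$ and take $Q=\mathbb R^2$. The *line at angle $\theta$* is $\mathbb Re^{\mathrm i\theta}$. Each $g_i=f_i$ will be the distance to such a line, with repetitions allowed. Then $P_i$ is an orthogonal projection, every $T_j$ is positively homogeneous, and (1.4) is an equality for $z=0$.

Let $\kappa\ge20$ and put
$$\omega=2\arcsin(1/\kappa)\le\pi/\kappa.$$
If the angles of two lines differ by $\omega$, every nonzero vector makes an angle of at least $\omega/2$ with one of them. A system containing two such lines therefore has $S=\{0\}$ and is $\kappa$-regular.

For $|\alpha|\le\pi/4$, define
$$w(\alpha)=1-\lambda+\lambda e^{2\mathrm i\alpha},\qquad\psi(\alpha)=\arg w(\alpha).$$
The function $\psi$ is odd. Direct calculation gives
$$|w|^2=1-\mu\sin^2\alpha\ge\lambda^2+(1-\lambda)^2>|1-2\lambda|,\qquad\psi'=1-\frac{1-2\lambda}{|w|^2}\in(0,2).$$
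Since also $\sin\psi=\lambda\sin2\alpha/|w|$, for $0\le\alpha\le\pi/4$ we have
$$\lambda\sin2\alpha\le\psi(\alpha)\le2\alpha,\qquad\text{and}\qquad\psi(\alpha)\le\alpha\ \text{ if }\lambda\le\tfrac12.\tag{2.2}$$

We first construct a block that travels a distance of order $\sqrt l\,|\alpha|$ but has $s=|\sin\alpha|$.

**Lemma 2.1.** *Let $\phi\in\mathbb R$, $|\alpha|\le\pi/4$, $l\ge1$ and $h=\max\{1,\lfloor l/2\rfloor\}$. There is a block of $l$ lines, with acceleration $T$, having the following properties.*

(1) *$T(e^{\mathrm i\phi})=w(\alpha)e^{\mathrm i\phi}$.*

(2) *The first $h$ angles are $\phi+a,\dots,\phi+ha$, the last is $\phi+\alpha$, and all lie between $\phi$ and $\phi+ha$. Here $a$ is a continuous odd function of $\alpha$, has the sign of $\alpha$, and satisfies*
$$\tfrac12\sqrt l\,|\sin\alpha|\le h|a|\le\sqrt l\,|\alpha|.$$

(3) *$T$ is smooth near $e^{\mathrm i\phi}$, and the derivative of $\vartheta\mapsto\arg T(e^{\mathrm i\vartheta})$ at $\phi$ belongs to $(-1,1)$.*

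*Proof.* By rotation and reflection, we may assume that $\phi=0$ and $\alpha\ge0$.

If $l\le3$ or $\alpha=0$, put all lines at angle $\alpha$ and take $a=\alpha$. Then $T=(1-2\lambda)I+2\lambda P$, where $P$ projects onto this line. Thus $T(e^{\mathrm i\vartheta})=w(\alpha-\vartheta)e^{\mathrm i\vartheta}$, and all three claims follow.

Now let $l\ge4$ and $\alpha>0$. Put $\eta=\alpha/(2h)$ and define $\delta\in[0,\pi/2)$ by
$$\sin^2\delta=\cos^2\eta-(\cos\alpha)^{1/h}.$$
Concavity of $\ln\cos$ gives $(\cos\alpha)^{1/h}\le\cos2\eta$. Hence $\delta$ is well defined and $\delta\ge\eta$. With $a=\delta+\eta$ and $b=\delta-\eta$, we obtain
$$h(a-b)=\alpha,\qquad(\cos a\cos b)^h=\cos\alpha.\tag{2.3}$$
In particular, $0<a\le\alpha$. Take the lines at angles
$$a,\ 2a,\ \dots,\ ha,\ ha-b,\ \dots,\ ha-hb=\alpha,$$
repeating the last one if $l$ is odd.

By (2.3), the projections take $1$ to $y_l=e^{\mathrm i\alpha}\cos\alpha$. Therefore $\|v\|^2=\sin^2\alpha$ and, by Pythagoras' theorem, $\beta=1-|y_l|^2=\sin^2\alpha$. It follows that $s=\|v\|$ and $T(1)=1-2\lambda v=w(\alpha)$. This proves (1).

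Bernoulli's inequality gives
$$\delta^2+\eta^2\ge\sin^2\delta+\sin^2\eta=1-(1-\sin^2\alpha)^{1/(2h)}\ge\frac{\sin^2\alpha}{2h}.$$
Since $2\delta\eta\ge2\eta^2$, we get $h^2a^2\ge\frac12(h+1)\sin^2\alpha\ge\frac l4\sin^2\alpha$. On the other hand,
$$e^{-ha^2/2}\ge\cos^ha\ge\cos\alpha\ge e^{-\alpha^2},$$
so $h^2a^2\le2h\alpha^2\le l\alpha^2$. This proves (2).

For $x$ near $1$ we have $v\ne0$, so $T$ is smooth there. Let $x=e^{\mathrm i\vartheta}$. By equality in (1.4), the point $x-sv/\|v\|$ is the projection of $x$ onto $v^\perp$. Write the angle of $v^\perp$ as $\vartheta+A(\vartheta)$, with $A$ smooth and $A(0)=\alpha$. Then $T(x)=w(A(\vartheta))x$.

Moreover, $y_l=C\cos(a-\vartheta)e^{\mathrm i\alpha}$ for a constant $C>0$. The points $x$ and $y_l$ have the same projection onto $v^\perp$, so
$$\cos A=C\cos(a-\vartheta)\cos(\alpha-\vartheta-A).$$
Logarithmic differentiation at $0$ gives $A'(0)=-\tan a/\tan\alpha\in[-1,0)$. The derivative in (3) is $1+\psi'(\alpha)A'(0)$, which belongs to $(-1,1)$. □

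We next join these blocks. Let $\alpha_1,\dots,\alpha_p\in[-\pi/4,\pi/4]$ satisfy $\sum_j\psi(\alpha_j)=0$, and put $\phi_j=\sum_{j'<j}\psi(\alpha_{j'})$. The *system with parameters $\alpha_j$* has as its $j$-th block the block of Lemma 2.1 for $(\phi_j,\alpha_j,\ell_j)$.

**Lemma 2.2.** *For this system, $U(x)=\rho x$ for all real $x>0$, where $\rho=\prod_j|w(\alpha_j)|$ and*
$$\ln(1/\rho)\le\frac\mu2\sum_j\tan^2\alpha_j\le\mu\sum_j\sin^2\alpha_j.\tag{2.4}$$
*Moreover, let $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k\rho^{-k}<\infty$. Then there is a nonempty open set of starting points for which (1.2) satisfies $\|x^k\|\ge\frac12\rho^k\|x^0\|$ for all $k$, for every choice of perturbations with $\|\bar\beta_k\bar v_k\|\le\varepsilon_k$.*

*Proof.* The first claim follows from Lemma 2.1(1), and (2.4) follows from $-\ln(1-t)\le t/(1-t)$.

By Lemma 2.1(3), the chain rule and homogeneity, there are $\theta\in(0,1)$ and $C,\vartheta_*>0$ such that
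$$|\arg U(x)|\le\theta|\arg x|,\qquad|U(x)|\ge\rho|x|e^{-C|\arg x|}\qquad\text{if }|\arg x|\le\vartheta_*.$$
Put $\eta_k=2\varepsilon_k\rho^{-k}/|x^0|$ and $\Sigma=(|\arg x^0|+2\sum_k\eta_k)/(1-\theta)$. The condition
$$\Sigma<\min\{\vartheta_*,\ (\ln2)/(C+1)\}$$
defines a nonempty open set of points $x^0$, on which all $\eta_k<1/2$.

Suppose that the asserted bound holds for $k\le K$. For these $k$, the perturbation has norm at most $\eta_k|x^k|$. It therefore changes both $\arg x^k$ and $\ln|x^k|$ by at most $2\eta_k$. Let $\vartheta_k$ be the absolute argument of the perturbed point. Then $\vartheta_0\le|\arg x^0|+2\eta_0$, and successively
$$\vartheta_k\le\theta\vartheta_{k-1}+2\eta_k,\qquad\vartheta_0+\dots+\vartheta_k\le\Sigma<\vartheta_*.$$
Consequently $|x^{K+1}|\ge\rho^{K+1}|x^0|e^{-(C+1)\Sigma}\ge\frac12\rho^{K+1}|x^0|$, which completes the induction. □

We can now prove the main theorem.

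**Theorem 2.2.** *There is an absolute constant $c>0$ such that the following holds for $m\ge75$, $\kappa\ge20$, every partition and every $\lambda\in(0,1)$. If $p\ge2$, then*
$$c\,\frac{\lambda^2p+\ell}{\lambda(1-\lambda)}\,\kappa^2\le\tau\le2\,\frac{\lambda^2p+\ell}{\lambda(1-\lambda)}\,\kappa^2.$$
*If $p=1$, then $cm\kappa^2\le\tau\le2m\kappa^2/\mu$. The lower bounds are realized by linear systems in two unknowns. For $p\ge2$, these systems have the stability property of Lemma 2.2.*

*Proof.* The upper bounds follow from Theorem 2.1. For $p\ge2$ we use two systems.

(a) *Suppose that $\lambda\le1/2$ or $\ell\ge25$.* Give a largest block the parameter $\alpha\ge0$, another block the parameter $-\alpha$, and all others the parameter $0$. If the largest block starts at angle $\phi$, the other chosen block starts at $\phi+\psi(\alpha)$. The system therefore has lines at $\phi+ha$ and $\phi+\psi(\alpha)-\alpha$. By (2.2), Lemma 2.1(2) and $\alpha\le\frac54\sin\alpha$, their angles differ by
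$$ha+\alpha-\psi(\alpha)\ge\tfrac14\sqrt\ell\,\sin\alpha.$$
This difference is continuous, vanishes at $\alpha=0$, and exceeds $\pi/20\ge\omega$ at $\alpha=\pi/4$. Choose $\alpha$ so that it equals $\omega$. The system is then $\kappa$-regular, and (2.4) gives
$$\ln(1/\rho)\le2\mu\sin^2\alpha\le\frac{32\pi^2\mu}{\ell\kappa^2}.$$

(b) *Suppose that $p\ge4$ and $\lambda p\ge1$.* Put $N=\lfloor p/2\rfloor$. Give the first $N$ blocks the parameter $\alpha$, the next $N$ blocks the parameter $-\alpha$, and any remaining block the parameter $0$. Since $N-1\ge p/5$, the last angles of blocks $1$ and $N$ differ by
$$(N-1)\psi(\alpha)\ge\tfrac14\lambda p\sin\alpha.$$
As before, we can make this difference equal to $\omega$. Then
$$\ln(1/\rho)\le\mu p\sin^2\alpha\le\frac{16\pi^2\mu}{\lambda^2p\,\kappa^2}.$$

If both cases apply, take the slower system. If (b) does not apply, then $p\le3$ or $\lambda<1/p$. In either event (a) applies and $\lambda^2p\le3\ell$. If (a) does not apply, then $\lambda>1/2$, $\ell\le24$ and $p\ge4$. Thus (b) applies and $\ell\le24\lambda^2p$. This proves the result for $p\ge2$.

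(c) *Suppose that $p=1$.* Put $h=\lfloor(m-1)/2\rfloor$ and $\delta=\omega/h$. Take the angles
$$0,\ \delta,\ \dots,\ h\delta,\ (h-1)\delta,\ \dots,\ 0,$$
repeating the last one if necessary. This system is $\kappa$-regular. We have $v=Bx$, where $B=\operatorname{diag}(t,1)$ and $t=1-\cos^{2h}\delta\le\omega^2/h$. Hence
$$T(x)=x-2\lambda\,r(x)Bx,\qquad r(x)=\langle x,Bx\rangle/\|Bx\|^2.$$

We use the classical zigzag orbit of gradient methods. Put $\rho=(1-t)/(1+t)$. If $|1-2\lambda|\ge\rho$, start on a coordinate axis, where $T(x)=(1-2\lambda)x$. Otherwise $1/(\lambda(1+t))$ lies in the range $[1,1/t]$ of $r$. Start at a point where $r$ has this value. Then $T(x_1,x_2)=\rho(x_1,-x_2)$, and $r$ is unchanged.

In both cases an orbit has rate at least $\rho$. Since $\ln(1/\rho)\le3t\le3\omega^2/h$, the proof is complete. □

**Corollary 2.1.** *Let $m\ge75$ and $\kappa\ge20$. For every partition and every $\lambda$, we have $\tau\ge c\sqrt m\,\kappa^2$. For fixed $\lambda$, the order of $\tau$ is $(p+\ell)\kappa^2$. This is $m\kappa^2$ for $p=1$ and for $p=m$, and it is $\sqrt m\,\kappa^2$ precisely when both $p$ and $\ell$ are of order $\sqrt m$.*

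*Proof.* Apply Theorem 2.2, using $p\ell\ge m$ and $\lambda^2p+\ell\ge2\lambda\sqrt{p\ell}$. □

**Remark 2.1.** The order $\sqrt m\,\kappa^2$ is also reached with $\ell=1$ and $\lambda=m^{-1/2}$. Corollary 2.1 shows that the gains from blocking and from underrelaxation cannot be multiplied. For the steps $\bar\beta_k=0.99^k$ and unit directions used in [1], Lemma 2.2 applies whenever $\rho>0.99$, whatever objective function is being superiorized.

### 2.3. The exact constant.

We need two geometric facts. The first is classical, see [14].

**Lemma 2.3.** (1) *A closed polygon of length $L$ lies in a ball of radius $L/4$.*

(2) *Let the closed balls $B_1,\dots,B_p$, $p\ge2$, all meet a closed ball $B_0$. Let $r_j$ be the radius of $B_j$, and let $r_a\ge r_b$ be the two largest of $r_1,\dots,r_p$. Then all $p+1$ balls lie in a ball of radius $r_0+r_a+r_b$.*

*Proof.* (1) Choose points $y,y'$ that divide the polygon into arcs of equal length. Every point $z$ on it satisfies $\|z-(y+y')/2\|\le(\|z-y\|+\|z-y'\|)/2\le L/4$.

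(2) All balls except possibly $B_a$ lie within distance $r_0+2r_b$ of the center of $B_0$. Move this center toward the center of $B_a$ by $r_a-r_b$, stopping if the latter is reached. The new point is within $r_0+r_b$ of the center of $B_a$, so it has the required property. □

**Theorem 2.3.** *Suppose that there are $p\ge2$ blocks of equal size $\ell$, and put $V=4\lambda^2p+2\ell$. Then*
$$\tau=(1+o(1))\frac{V\kappa^2}{8\mu}\qquad\text{as }\min\{V,\kappa\}\to\infty,$$
*uniformly in $p$, $\ell$ and $\lambda$.*

*Proof. Lower bound.* Put $N=\lfloor p/2\rfloor$. For $0\le t\le5/(\kappa V)$, take
$$\alpha_1=\dots=\alpha_{N-1}=2\lambda t,\qquad\alpha_N=\sqrt\ell\,t,\qquad\alpha_{N+j}=-\alpha_j\quad(1\le j\le N),$$
and $\alpha_p=0$ if $p$ is odd. All these parameters are $O(1/\kappa)$.

Block $N$ starts at angle $(N-1)\psi(2\lambda t)$, and block $2N$ starts at $\psi(\alpha_N)$. By Lemma 2.1(2) and (2.2), the highest angle of the former exceeds the lowest angle of the latter by at least
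$$(N-1)\lambda\sin(4\lambda t)+\sqrt\ell\sin(\sqrt\ell\,t)-2\sqrt\ell\,t=(1+o(1))Vt/2.$$
Since $\omega=(2+o(1))/\kappa$, continuity gives a value $t\le(4+o(1))/(\kappa V)$ at which these angles differ by exactly $\omega$. The system is then $\kappa$-regular, and (2.4) yields
$$\ln(1/\rho)\le(1+o(1))\mu Vt^2/2\le(1+o(1))\frac{8\mu}{V\kappa^2}.$$

*Upper bound.* We average many sweeps into closed polygons and apply (1.5) at the center of a ball containing them.

Put $K=\lceil\kappa^{2/3}\rceil$ and consider the unperturbed sweeps $k=0,\dots,K$ from $x^0\in Q$. Use the notation $u_j^k$, $s_j^k$ of Theorem 2.1 for sweep $k$, and let $y_{j,r}^k$ be the intermediate points of block $j$. Define
$$\xi^2=\frac1{K+1}\sum_{k,j}(s_j^k)^2,\qquad\sigma_j=\frac1K\sum_{k=0}^Ks_j^k,\qquad\sigma^2=\sum_j\sigma_j^2.$$
Then $\sigma\le(1+1/K)\xi$. We may assume that $\xi>0$, since otherwise $x^0\in S$.

All $u_j^k$ belong to $Q$, so $\|u_j^k-u_{j-1}^k\|\le2\lambda s_j^k$. The numbers $L_k=2\lambda\sum_js_j^k$ satisfy
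$$L_k\le\sqrt{(K+1)V}\,\xi,\qquad\sum_kL_k\le(K+1)\sqrt V\,\xi.\tag{2.5}$$
For $t\in[0,1]$ and a sequence $z=(z^k)$, introduce the convex combination
$$M_t(z)=\frac{tz^0+z^1+\dots+z^{K-1}+(1-t)z^K}K=M_0(z)-\frac tK(z^K-z^0).$$

We first treat the endpoints of the blocks. Put $L=2\lambda\sum_j\sigma_j$, $\pi_j=2\lambda\sigma_j/L$ and $t_j=\pi_1+\dots+\pi_j$, with $t_0=0$. We can write
$$M_0(u_j)-M_0(u_{j-1})=L\pi_jb_j,\qquad\|b_j\|\le1.$$
With $\bar b=\sum_j\pi_jb_j$, summation gives $L\bar b=(x^{K+1}-x^1)/K$. The points $z_j=M_0(u_j)-t_jL\bar b$ satisfy $z_p=z_0$. They form a closed polygon of length
$$L\sum_j\pi_j\|b_j-\bar b\|\le L\Big(\sum_j\pi_j\|b_j\|^2-\|\bar b\|^2\Big)^{1/2}\le L.$$
Furthermore,
$$M_{t_j}(u_j)-z_j=\frac{t_j}K\big[(x^{K+1}-u_j^K)-(x^1-u_j^0)\big].$$
By (2.5), the norm of this vector is at most $\zeta:=(L_K+L_0)/K=o(1)\sqrt V\,\xi$. Thus Lemma 2.3(1) puts all points $M_{t_j}(u_j)$ in a ball $B_0$ of radius $L/4+\zeta$.

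We next treat the points within block $j$. Put $c_{j,r}=M_{t_{j-1}}(y_{j,r})$ for $0\le r\le\ell$. This path starts in $B_0$. By Proposition 1.1(1), its length is at most $\sqrt\ell\,\sigma_j$ and its endpoints are at most $2\sigma_j$ apart. It therefore lies in a ball $B_j$ of radius $(\sqrt\ell+2)\sigma_j/4$ that meets $B_0$. If $i$ is the $r$-th index of the block, convexity gives
$$f_i(c_{j,r-1})\le\frac1K\sum_k\|y_{j,r}^k-y_{j,r-1}^k\|\le\sigma_j.\tag{2.6}$$

By Lemma 2.3(2), all these balls lie in one ball, with center $\hat x$ and radius
$$R=\zeta+\frac14\Big[2\lambda\sum_j\sigma_j+(\sqrt\ell+2)(\sigma_a+\sigma_b)\Big]$$
for some $a\ne b$. The Cauchy–Schwarz inequality gives $2\lambda\sum_{j\ne a,b}\sigma_j+\sqrt\ell(\sigma_a+\sigma_b)\le\sqrt V\sigma$. Hence
$$R\le\zeta+(\sqrt V+6)\sigma/4\le(1+o(1))\sqrt V\,\xi/4.$$

By (2.6), $f_i(\hat x)\le R+\sigma$ for all $i$. The point $M_0(u_0)$ belongs to $Q\cap B_0$, so $d(\hat x,Q)\le R$ and $\|\hat x-x^0\|\le R+\sum_kL_k$. Now (1.5), (2.5) and $K=o(\kappa)$ give
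$$d(x^0,S)\le\kappa(R+\sigma)+R+\sum_kL_k\le(1+o(1))\,\kappa\sqrt V\,\xi/4.$$
Finally, by Proposition 1.1(2),
$$d(x^{K+1},S)^2\le d(x^0,S)^2-\mu(K+1)\xi^2\le\exp\Big(-(1-o(1))\frac{16\mu(K+1)}{V\kappa^2}\Big)\,d(x^0,S)^2.$$
Applying this to successive groups of $K+1$ sweeps proves that $\ln(1/\rho)\ge(1-o(1))8\mu/(V\kappa^2)$. □

Minimizing $V$ subject to $p\ell=m$ gives the following rule.

**Corollary 2.2.** *Fix $\lambda$ and let $m,\kappa\to\infty$. For partitions into $p\ge2$ equal blocks,*
$$\tau\ge(1-o(1))\frac{\sqrt{2m}}{8(1-\lambda)}\,\kappa^2,$$
*with asymptotic equality if and only if $\ell\sim\lambda\sqrt{2m}$.*

### 2.4. Regularity in mean.

When conditioning is measured in mean, the best blocks are longer.

**Theorem 2.4.** *Fix $\lambda\in(0,1)$. There are positive constants $c_\lambda,C_\lambda,\kappa_\lambda$ such that, for $p\ge1$ blocks of equal size $\ell$, with $m=p\ell\ge75$ and $\kappa\ge\kappa_\lambda$,*
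$$c_\lambda(p+\ell/p)\kappa^2\le\bar\tau\le C_\lambda(p+\ell/p)\kappa^2.$$
*In particular, $\bar\tau\ge c_\lambda m^{1/3}\kappa^2$, and this order is attained when $p$ is of order $m^{1/3}$.*

*Proof.* The upper bound follows from Theorem 2.1.

Consider lines with unit normals $n_i$ and angles $\theta_i$ in an interval of length at most $\pi/2$. The matrix $G=\frac1m\sum_in_in_i^T$ has trace one, so its least eigenvalue is at least
$$\det G=\frac1{m^2}\sum_{i<i'}\sin^2(\theta_i-\theta_{i'})\ge\frac4{\pi^2}\operatorname{Var}(\theta),$$
where $\operatorname{Var}(\theta)$ is the variance of the list of angles. Thus the system is $\kappa$-regular in mean if $\operatorname{Var}(\theta)\ge\pi^2/(4\kappa^2)$. Note also that if a sublist contains a fraction $\gamma$ of the angles, then $\operatorname{Var}(\theta)$ is at least $\gamma$ times its variance.

For $p\ge2$, use the parameters $\pm\alpha$ and $0$ as in part (b) of the proof of Theorem 2.2. The angles $(j-1)\psi(\alpha)+ra$, with $1\le j\le N$ and $1\le r\le h$, make up at least one ninth of the list. Their variance is
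$$\big[\psi(\alpha)^2(N^2-1)+a^2(h^2-1)\big]/12.$$
The first term is at least a constant times $\lambda^2p^2\alpha^2$ if $p\ge4$. The second is at least a constant times $\ell\alpha^2$ if $\ell\ge4$. Since $m\ge75$, we have $\ell\ge p^2$ when $p\le3$, and $p^2\ge\ell$ when $\ell\le3$. Therefore $\operatorname{Var}(\theta)\ge c'_\lambda(p^2+\ell)\alpha^2$ in all cases.

All angles lie in an interval of length $3\alpha\sqrt{p^2+\ell}$. Choose $\alpha=C'_\lambda/(\kappa\sqrt{p^2+\ell})$ with $C'_\lambda$ large enough. For sufficiently large $\kappa$, depending only on $\lambda$, the system is $\kappa$-regular in mean. By (2.4), $\ln(1/\rho)\le p\alpha^2$, as required.

For $p=1$, use the system in part (c), with $\omega$ replaced by $C/\kappa$. The angles $0,\delta,\dots,h\delta$ form at least half of the list and have variance at least $C^2/(12\kappa^2)$. For a suitable absolute $C$ and large $\kappa$, the system is $\kappa$-regular in mean and $\ln(1/\rho)\le3C^2/(h\kappa^2)$.

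The last assertion follows from $p+\ell/p=p+m/p^2$. □

**Remark 2.2.** Randomized Kaczmarz divides the root mean square error by $e$ in at most $\lceil2\kappa^2\rceil$ projections, where $\kappa$ is the scaled condition number [16]. A sweep uses $m$ projections. For fixed $\lambda$, Theorem 2.4 therefore shows that ACSP retains the factor $m^2$ of [17]. Equal blocks can reduce it to $m^{4/3}$, and no further. It matters here that $\lambda$ is fixed: Theorem 2.1 gives $\bar\tau=O(\kappa^2)$ for $\ell=1$ and $\lambda=1/m$.

### 2.5. Nested blocks.

The barrier $\sqrt m$ comes from using only one level of blocks. Let $\lambda=1/2$ and $Q=\mathbb R^n$. By Proposition 1.1(2), an acceleration is then itself a cutter for $S$, so accelerations can be nested.

A *nested scheme* is an ordered rooted tree with leaves $1,\dots,m$. Leaf $i$ carries $P_i$. Every inner vertex other than the root carries the acceleration of its children, and the root carries their composition $U$. The *depth* is the largest number of edges from the root to a leaf. Depth one gives CSP, and depth two gives the method of [1].

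For each leaf, add the numbers of earlier siblings of the vertices on its path from the root. Let $\nu$ be the largest of these sums, and define $\tau$ as before.

**Theorem 2.5.** *Let $\lambda=1/2$ and $Q=\mathbb R^n$. Every nested scheme satisfies $\tau\le2(\nu+1)\kappa^2$. If $H\ge1$, $m\ge75^H$ and $\kappa\ge20$, then the least value $\tau_H$ of $\tau$ among schemes of depth at most $H$ satisfies*
$$c\,m^{1/H}\kappa^2\le\tau_H\le4H\,m^{1/H}\kappa^2,$$
*where $c>0$ is absolute.*

*Proof.* Evaluate an inner vertex or the root at $x$. Let $d_1,d_2,\dots$ be the lengths of the steps of its children, and put $\beta=\sum_rd_r^2$. Let $i$ be a leaf below it, with $\nu'$ earlier siblings along the connecting path. We claim that $f_i(x)^2\le(\nu'+1)\beta$.

Suppose that this path passes through child $r$, and put $\nu''=\nu'-(r-1)$. At the input of that child, $f_i$ is at most $\sqrt{\nu''+1}\,d_r$. This follows from (1.5) if the child is a leaf, and from induction and Proposition 1.1(1) otherwise. Hence
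$$f_i(x)\le d_1+\dots+d_{r-1}+\sqrt{\nu''+1}\,d_r\le\sqrt{(\nu'+1)\beta}.$$
At the root, the claim gives
$$d(U(x),S)^2\le d(x,S)^2-\beta\le\Big(1-\frac1{(\nu+1)\kappa^2}\Big)d(x,S)^2.$$
This proves the first assertion. A tree of depth at most $H$ with at most $\lceil m^{1/H}\rceil$ children per vertex has $\nu\le Hm^{1/H}$, which gives the upper bound for $\tau_H$.

Conversely, in any tree of depth at most $H$, some vertex has $b\ge m^{1/H}\ge75$ children. For each child, assign a single line to all leaves of its subtree. Put $g_i\equiv0$ at the remaining leaves. When only one child of an accelerated vertex moves the point, we have $\beta=\|v\|^2$, so the acceleration reproduces that move. The whole scheme therefore reduces to CSP or ACSP on $b$ arbitrary lines, and Theorem 2.2 applies. □

**Remark 2.3.** Let $T^{(1)}=P_1$, let $T^{(i)}$ be the acceleration of $T^{(i-1)},P_i$, and take $U=T^{(m)}$. This scheme has $\nu=1$, so $\tau\le4\kappa^2$ independently of $m$. It matches, with a fixed cyclic order, the order of the known bound for remotest-set control [3, 9], which examines all $m$ constraints at each step.

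## 3. NUMERICAL ILLUSTRATION

The numbers in this section are evaluations of our formulas, not experimental results.

**Example 3.1.** For $l=4$, $\phi=0$ and $\alpha=0.1$, the angles in Lemma 2.1 are approximately
$$0.06833,\qquad0.13666,\qquad0.11833,\qquad0.1.$$
Starting at $1$, these four projections end at the same point as a single projection onto the last line. They also give the same value of $\beta$. Thus the step (1.3) cannot detect that the block contained a more distant line.

**Example 3.2.** The standard tests in [1] use $m=3000$, $p=100$ and $\ell=30$, and the tomography test uses $\lambda=0.99$. Table 1 evaluates the leading term of Theorem 2.3 for this value of $m$. It describes the asymptotic worst case over regular problems and does not predict the iteration counts of those particular tests.

TABLE 1. Rounded values of $(2\lambda^2p+\ell)/(16\lambda(1-\lambda))$ for $m=3000$.

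| $(p,\ell)$ | $(3000,1)$ | $(100,30)$ | $(75,40)$ | $(40,75)$ | $(2,1500)$ |
|---|---|---|---|---|---|
| $\lambda=0.99$ | 37131 | 1427 | 1181 | 968 | 9494 |
| $\lambda=0.5$ | 375 | 20.0 | 19.4 | 23.8 | 375 |

## 4. CONCLUSION

Under a linear error bound, and for $m\ge75$ and $\kappa\ge20$, we determined the worst-case order of block ACSP for every partition into at least two disjoint blocks and every constant relaxation parameter. For fixed $\lambda$, the best partition improves the worst case of ACSP by a factor of order exactly $\sqrt m$. For at least two equal blocks we obtained the asymptotically exact constant and the optimal size $\ell\sim\lambda\sqrt{2m}$. The slow examples with at least two blocks remain slow on an open set of starting points under sufficiently fast decaying superiorization steps. For $\lambda=1/2$ and $Q=\mathbb R^n$, nesting to a fixed depth $H$ replaces $\sqrt m$ by $m^{1/H}$, and this order is again sharp.
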